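# The exact finite sample rate of sparse M-estimators with rank-based pseudo-observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poignard and Fermanian (2022) bound the error of every stationary point of a penalized criterion with pseudo-observations by a multiple of $\lambda\sqrt{k_0}$. Here $k_0$ is the sparsity, and the tuning parameter $\lambda$ must dominate an unobserved random gradient. We replace this condition by an explicit one when the pseudo-observations are ranks. For every integrable envelope of the score, we obtain a non-asymptotic rate that holds for any copula and any number of margins, and we prove a matching lower bound. With $d$ parameters, the rate is $\sqrt{k_0\log(ed/k_0)/n}$ exactly when the envelope passes an integral test. This includes heavy-tailed models in which the same estimator, computed with the true margins, is inconsistent. We also derive restricted strong convexity from population conditions.

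**Keywords** Copulas · Minimax rate · Non-convex regularizer · Pseudo-observations · Rank statistics

## 1 Introduction

Copula models for many variables have many parameters, so that penalized estimation is natural. Their margins are usually left unspecified and replaced by ranks (Genest et al. 1995). This creates two difficulties. The ranked observations are dependent, and the scores of most copula families are unbounded near the boundary of the unit cube.

Building on Loh and Wainwright (2015), Poignard and Fermanian (2022, Theorem 1) proved that, under restricted strong convexity, all stationary points lie within a multiple of $\lambda\sqrt{k_0}$ of the true parameter. They require $\lambda$ to be at least four times the sup-norm of the gradient of the pseudo-empirical loss. In their Section 2.5, this leads to a $\lambda$ of order at least $d^2/\sqrt n$, which is informative only when $d$ is much smaller than $n^{1/4}$.

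Later results for general losses are asymptotic. Fermanian and Poignard (2024) prove the oracle property with a fixed or diverging number of parameters. Gauss and Nagler (2025, Theorem 3) obtain a sup-norm rate $\sqrt{\log d/n}$ for a root of rank-based estimating equations, when the number $q$ of margins satisfies $q^{3+4b}\log^2q=O(n)$ for some $b>0$. Exponentially many margins have been handled for particular statistics. Examples are Kendall's tau and Spearman's rho (Liu et al. 2012), low-dimensional margins of the empirical copula (Bücher and Pakzad 2024), and normal scores under a Gaussian copula (Zhao 2026). The classical theory of rank statistics (Ruymgaart et al. 1972; Seoh et al. 1985) provides limit theorems rather than finite sample inequalities.

In this paper, we find the worst-case rate for general losses and arbitrary copulas, up to universal constants. For the usual scores, $d^2/\sqrt n$ is replaced by $\sqrt{\log(ed/k_0)/n}$, which gives the minimax rate. Scores with infinite variance are covered too. The main tool is a coupling inequality: at confidence level $1-e^{-r}$, the ranks behave like the unobserved sample winsorized at level $r/n$. To our knowledge, this inequality and the resulting rates are new.

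Section 2 gives the framework, the error bounds and their optimality. Section 3 treats some copula families. The longer proofs are in the Appendix.

## 2 Penalized criteria based on ranks

### 2.1 Copulas and ranks

We observe $n$ i.i.d. vectors $X_i\in\mathbb R^q$ with continuous margins $F_k$. Set $U_{ik}=F_k(X_{ik})$, and let $U$ be a generic copy of $U_i$. Its law, the copula, is arbitrary. The pseudo-observation $\hat U_{ik}$ is the rank of $X_{ik}$ in the $k$th column, divided by $n+1$.

For $u\in(0,1)^q$ and $\tau\in[0,1/2]$, let $u^{[\tau]}$ be obtained by projecting each coordinate on $[\tau,1-\tau]$. Thus $u^{[1/2]}=o:=(1/2,\dots,1/2)$. We write
$$Pf=\mathbb Ef(U),\qquad \hat P_nf=\frac1n\sum_{i=1}^nf(\hat U_i),\qquad P_n^\tau f=\frac1n\sum_{i=1}^nf(U_i^{[\tau]}).$$
The letters $c,C,C_0,C_1,C_2$ denote positive universal constants. The first two may change from line to line.

### 2.2 The estimator

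Let $\ell(\theta,u)$ be differentiable in $\theta$ on a convex set $\Theta\subset\mathbb R^d$. Let $g\ge\|\cdot\|_1$ be a convex function. With $\mathbb G_n(\theta)=\hat P_n\ell(\theta,\cdot)$, the program is
$$\min_{\theta\in\Theta,\ g(\theta)\le R}\ \mathbb G_n(\theta)+\sum_{j=1}^dp_\lambda(\theta_j).\tag{1}$$
A feasible $\hat\theta$ is *stationary* if $\langle\nabla\mathbb G_n(\hat\theta)+z,\theta-\hat\theta\rangle\ge0$ for all feasible $\theta$. Here $z_j=p_\lambda'(\hat\theta_j)$ if $\hat\theta_j\ne0$, and $z_j\in[-\lambda,\lambda]$ otherwise.

The target $\theta_0$ is feasible, and $\zeta:=\mathbb E\nabla\ell(\theta_0,U)$ satisfies $\langle\zeta,\theta-\theta_0\rangle\ge0$ on $\Theta$. Usually $\zeta=0$.

### 2.3 Conditions on the penalty and the loss

The first two assumptions are those of Loh and Wainwright (2015) and Poignard and Fermanian (2022).

**Assumption 1** The support $\mathcal A$ of $\theta_0$ has at most $k_0$ elements, where $1\le k_0\le d$.

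**Assumption 2** The penalty is $\mu$-amenable. That is, $p_\lambda$ is even, $p_\lambda(0)=0$, and $p_\lambda(x)+\mu x^2/2$ is convex, with $\mu\ge0$. On $(0,\infty)$, $p_\lambda$ is differentiable and non-decreasing, $p_\lambda(x)/x$ is non-increasing, and $p_\lambda'(0+)=\lambda$.

This covers the LASSO, SCAD and MCP. It implies
$$(\lambda-\mu x)_+\le p'_\lambda(x)\le\lambda,\qquad x>0.\tag{2}$$

A loss $\mathbb L$ satisfies restricted strong convexity (RSC), with constants $\alpha_1,\alpha_2>0$ and $\nu_1,\nu_2\ge0$, if for all feasible $\theta_0+\Delta$
$$\langle\nabla\mathbb L(\theta_0+\Delta)-\nabla\mathbb L(\theta_0),\Delta\rangle\ge\begin{cases}\alpha_1\|\Delta\|_2^2-\nu_1\|\Delta\|_1^2,&\|\Delta\|_2\le1,\\ \alpha_2\|\Delta\|_2-\nu_2\|\Delta\|_1,&\|\Delta\|_2>1.\end{cases}$$
We use it together with
$$\mu<2\alpha_1,\qquad 8R\nu_1\le\lambda,\qquad\max(6R\lambda,4R\nu_2)\le\alpha_2.\tag{3}$$
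We call RSC *global* if its first line holds for all feasible $\theta_0+\Delta$. In that case, every condition involving $\alpha_2$ is dropped, here and below, and $R=\infty$ is allowed when $\nu_1=0$.

It remains to describe how the score may explode. For $x\in(0,1)$, set
$$\delta(x)=\min(x,1-x),\qquad L(x)=\int_{1/2}^x\frac{ds}{\delta(s)}.$$
Thus $L$ is the quantile function of the standard Laplace law. An *envelope* is a non-zero function $h:(0,1/2]\to[0,\infty)$ that is integrable, non-increasing and left-continuous.

**Definition 1** A function $f$ on $(0,1)^q$ belongs to $\mathcal F(h)$ if there are weights $w_{kl}\ge0$ with $\sum_{k,l}w_{kl}\le1$ such that, for all $u,v$,
$$|f(u)-f(v)|\le\sum_{k,l=1}^qw_{kl}\,|L(u_k)-L(v_k)|\;h\big(\delta(u_l)\wedge\delta(v_l)\big).\tag{4}$$

By changing one coordinate at a time, (4) holds if $f$ is locally absolutely continuous in each variable and
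$$\delta(u_k)\,|\partial_kf(u)|\le\sum_lw_{kl}\,h(\delta(u_l))\tag{5}$$
almost everywhere on each line parallel to the $k$th axis.

For instance, suppose that $f$ depends on $m$ coordinates and $|\partial_kf|\le K\delta(u_k)^{-1}\prod_l\delta(u_l)^{-a_l}$, with $a_l\ge0$ and $a=\sum_la_l<1$. The arithmetic-geometric mean inequality gives $f\in\mathcal F(h)$ with $h(s)=mKs^{-a}$. Growth conditions of this type, with $a<1/2$, are classical for the asymptotic normality of rank statistics (Ruymgaart et al. 1972).

**Assumption 3** For every $j$, $\partial_{\theta_j}\ell(\theta_0,\cdot)\in\mathcal F(h)$. The weights may depend on $j$.

### 2.4 Finite sample error bounds

For $r\ge1$, put $\tau=\tau_r=\min(r/n,1/2)$ and $\omega_h(r)=\omega_1+\omega_2+\omega_3$, where
$$\omega_1=\int_0^\tau h,\qquad\omega_2=\Big(\tau\int_\tau^{1/2}h^2\Big)^{1/2},\qquad\omega_3=\frac1{\sqrt n}\int_\tau^{1/2}\frac{h(s)}{\sqrt s}\,ds.$$
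These terms account for the tails of the score, its variance, and the bias caused by ranking. From the definition and the monotonicity of $h$,
$$\omega_h(r)\le(r/r')\,\omega_h(r'),\qquad1\le r'\le r.\tag{6}$$

**Theorem 1** *Suppose Assumptions 1–3 hold. Let $t\ge1$ and $r=\log(ed/k_0)+t$. With probability at least $1-2e^{-t}$, the following statements hold for all*
$$\lambda\ge C_1\,\omega_h(r).$$

*(i) If $\mathbb G_n$ satisfies RSC with (3) and $\lambda\sqrt{k_0}\le\alpha_2$, every stationary point of (1) satisfies*
$$\|\hat\theta-\theta_0\|_2\le\frac{4\lambda\sqrt{k_0}}{2\alpha_1-\mu},\qquad\|\hat\theta-\theta_0\|_1\le\frac{40\,\alpha_1\lambda k_0}{(2\alpha_1-\mu)^2}.$$

*(ii) If moreover $\alpha_1>\mu+k_0\nu_1$, then*
$$\|\hat\theta-\theta_0\|_2\le\frac{\|p'_\lambda(\theta_{0,\mathcal A})\|_2+C_1\sqrt{k_0}\,\omega_h(1+t)}{\alpha_1-\mu-k_0\nu_1}.$$

*(iii) Suppose that, for each $j$, all the functions $\partial_{\theta_j}\ell(\theta,\cdot)$, $\theta\in\Theta$, satisfy (4) with the same weights. Then (i) remains true if RSC is assumed for the i.i.d. loss $\theta\mapsto P_n^{\tau_r}\ell(\theta,\cdot)$ instead of $\mathbb G_n$.*

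Define
$$J(h)=\int_0^{1/2}\frac{h(s)}{\sqrt s}\,ds.$$
Since $h(s)\le J(h)/(2\sqrt s)$, we have $\int h^2\le J(h)^2/2$. Therefore
$$\omega_h(r)\le3J(h)\sqrt{r/n}.\tag{7}$$

**Corollary 1** *Let $J(h)<\infty$ and $\lambda=3C_1J(h)\sqrt{r/n}$. In case (i),*
$$\|\hat\theta-\theta_0\|_2\le\frac{CJ(h)}{2\alpha_1-\mu}\sqrt{\frac{k_0\{\log(ed/k_0)+t\}}n}.$$
*In case (ii), let $k_1$ be the number of $j\in\mathcal A$ with $p_\lambda'(\theta_{0,j})\ne0$. Then*
$$\|\hat\theta-\theta_0\|_2\le\frac{CJ(h)}{\alpha_1-\mu-k_0\nu_1}\sqrt{\frac{k_0t+k_1\log(ed/k_0)}n}.$$

For SCAD and MCP, $k_1$ counts only the coefficients of size $O(\lambda)$. Strong signals are therefore estimated at the oracle rate $\sqrt{k_0/n}$.

Corollary 1 applies to $h(s)=s^{-a}$ with $a<1/2$. For $1/2<a<1$, the score may have infinite variance, and $\omega_h(r)$ is of order $\tau^{1-a}$. For $a=1/2$, it is of order $\sqrt{\tau\log(1/\tau)}+\log(1/\tau)/\sqrt n$.

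Theorem 1 has two ingredients. The main one is the following inequality.

**Theorem 2** *Fix an envelope $h$, weights $w$ and $r\ge1$, and let $\tau=\tau_r$. There is a random variable $D$ such that all functions $f$ satisfying (4) obey*
$$\frac1n\sum_{i=1}^n\big|f(\hat U_i)-f(U_i^{[\tau]})\big|\le D,\qquad\|D\|_{L^r}+\|P_n^\tau f-Pf\|_{L^r}\le C_0\,\omega_h(r).$$
*In particular, $\|\hat P_nf-Pf\|_{L^r}\le C_0\,\omega_h(r)$ for all $n$, all $q$ and all copulas.*

By (7), a multivariate rank statistic with $J(h)<\infty$ is sub-Gaussian around $Pf$, even if $f(U)$ has no third moment.

The proof uses the fact that the distance from a sorted sample to a fixed grid is a Lipschitz function of the sample. This idea appears in Bobkov and Ledoux (2019), and in Zhao (2026) with Gaussian variables and the Euclidean norm. We use Laplace variables and a rearrangement-invariant norm adapted to $h$. Explicit winsorization was used by Liu et al. (2009) for normal scores, and by Lugosi and Mendelson (2021) for mean estimation. Here it is only a proof device.

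The second ingredient is deterministic, and holds for any kind of data and pseudo-observations.

**Proposition 1** *Suppose Assumptions 1–2 hold, and let $\mathbb L$ satisfy RSC with (3). For a stationary point $\hat\theta$ of (1), set*
$$\xi=\nabla\mathbb L(\theta_0)-\zeta+\nabla\mathbb G_n(\hat\theta)-\nabla\mathbb L(\hat\theta),\qquad E^2=\sum_j(|\xi_j|-\lambda/4)_+^2.$$
*If $12E\le\alpha_2$, then*
$$\|\hat\theta-\theta_0\|_2\le M:=\frac{3\lambda\sqrt{k_0}+2E}{2\alpha_1-\mu},\qquad\|\hat\theta-\theta_0\|_1\le\Big(4\sqrt{k_0}+\frac{2E}\lambda\Big)M+\frac{2(\mu-\alpha_1)_+}{\lambda}M^2.$$
*If also $\alpha_1>\mu+k_0\nu_1$, then*
$$\|\hat\theta-\theta_0\|_2\le\frac{\|p'_\lambda(\theta_{0,\mathcal A})\|_2+\|\xi_{\mathcal A}\|_2+E}{\alpha_1-\mu-k_0\nu_1}.$$

*Remark 1* Take $\mathbb L=\mathbb G_n$, $\zeta=0$ and $\lambda\ge4\|\nabla\mathbb G_n(\theta_0)\|_\infty$. Then $E=0$, and we recover Theorem 1 of Poignard and Fermanian (2022), with bounds that are no larger and with $\mu<2\alpha_1$ in place of $\mu<4\alpha_1/3$.

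The proposition is a modification of known arguments. Letting a few noise coordinates exceed the penalty level is an idea found in Sun and Zhang (2013) and Bellec et al. (2018). Bounds that separate weak and strong signals appear in Wang et al. (2014) and Feng and Zhang (2019).

*Remark 2* Theorems 1–2 concern ranks of i.i.d. data. The number of margins enters only through $h$. For scores that depend on many margins, $h$ may grow with $q$ or $\|\theta_0\|_1$. A model-specific analysis can then do better, as in Zhao (2026) for Gaussian copula regression.

### 2.5 Discussion

We first show that $\omega_h$ cannot be improved for any envelope. Call *quadratic model* a loss $\ell(\theta,u)=\|\theta-y(u)\|_2^2/2$ with all $y_j\in\mathcal F(h)$, together with $\Theta=\mathbb R^d$ and $g=\|\cdot\|_1$. Then $\theta_0=Py$, Assumption 3 holds, and RSC is global with $\alpha_1=1$ and $\nu_1=0$.

**Theorem 3** *Fix an envelope $h$, $n\ge1$ and $1\le k_0\le d/4$. Let $r=\log(ed/k_0)$.*

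*(i) There is a quadratic model such that, for every estimator $\tilde\theta$ based on $U_1,\dots,U_n$, some copula satisfies Assumption 1 and*
$$\mathbb P\big(\|\tilde\theta-\theta_0\|_2\ge c\sqrt{k_0}\,(\omega_1+\omega_2)\big)\ge1/2.$$

*(ii) There is a quadratic model such that, for every rule selecting $\lambda$, $R$, an amenable penalty and a stationary point $\hat\theta$ of (1), some copula satisfies Assumption 1 and*
$$\mathbb P\big(\|\hat\theta-\theta_0\|_2\ge c\sqrt{k_0}\,\omega_h(r)\big)\ge c.$$

By (6), part (ii) matches Theorem 1 at any fixed confidence level. Since $\sqrt n\,\omega_3\to J(h)$ when $r/n\to0$, the condition $J(h)<\infty$ is necessary and sufficient for the rate $\sqrt{k_0\log(ed/k_0)/n}$ to hold uniformly over models with envelope $h$.

Suppose that $J(h)<\infty$, or that $h(s)=s^{-a}$ with $1/2<a<1$. Then $\omega_3$ is at most a multiple of $\omega_1+\omega_2$, with a factor depending only on $h$. By part (i), the rate is then minimax, even among estimators that know the margins. For borderline envelopes, we claim sharpness only for the estimator (1).

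The sum $\omega_1+\omega_2$ has the form of the moments of Rademacher sums (Hitczenko 1993). The integral $J$ is akin to the one governing empirical $W_1$ distances (del Barrio et al. 1999). The order $\tau^{1-a}$ is familiar from robust estimation under infinite variance (Sun et al. 2020).

Theorem 1 does not follow from a comparison with the estimator that uses the true margins, because that estimator can fail.

**Proposition 2** *There is a sequence of quadratic models with $h(s)=2s^{-1/3}$, $k_0=1$ and $d=n^4$ with the following properties under the independence copula.*

*The rank-based LASSO has error $O_P(\sqrt{\log n/n})$. If $\hat U_i$ is replaced by $U_i$ in (1), then with probability tending to one every global minimizer has error at least $1/\sqrt2$, whatever $\lambda$, $R$ and the amenable penalty.*

*Proof* Take $y_j(u)=\mathbf 1\{j=1\}+(2u_{2j}-1)u_{2j-1}^{-1/3}$. By (5), $y_j\in\mathcal F(h)$, so Corollary 1 gives the first claim.

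Let $\bar y_j=n^{-1}\sum_iy_j(U_i)$. For $j\ge2$, Lévy's inequality gives
$$\mathbb P(|\bar y_j|>2)\ge\tfrac12\mathbb P(|y_j(U)|>2n)\ge\tfrac14(4n)^{-3}.$$
These events are independent, and $\bar y_1\to1$ in probability. Hence, with probability tending to one, $|\bar y_j|>|\bar y_1|$ for some $j$.

A global minimizer $\tilde\theta$ then has $|\tilde\theta_j|\ge|\tilde\theta_1|$. Otherwise, exchanging the two magnitudes and using the signs of $\bar y$ would decrease the criterion. Its squared error is thus at least $(1-\tilde\theta_1)^2+\tilde\theta_1^2\ge1/2$. □

The only random hypothesis left in Theorem 1 is RSC. For two classes of losses, it follows from population conditions. Part (a) below is a rank version of the small-ball method of Mendelson (2015). Part (b) allows non-convex losses. The envelope may differ from that of Assumption 3.

**Proposition 3** *Let $t\ge1$ and $Q(\Delta,u)=\langle\nabla\ell(\theta_0+\Delta,u)-\nabla\ell(\theta_0,u),\Delta\rangle$.*

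*(a) Let $x_1,\dots,x_d\in\mathcal F(h)$ with $|Px_j|\le b$, and let $\kappa\in(0,1]$. Suppose that, for all feasible $\theta_0+\Delta$,*
$$Q(\Delta,u)\ge\frac{\langle\Delta,x(u)\rangle^2}{1+|\langle\Delta,x(u)\rangle|},\qquad P|\langle\Delta,x\rangle|\ge\kappa\|\Delta\|_2.$$
*Let $r=\log(ed)+t\le n/2$ and $\rho=C_2\{\omega_h(r)+b\sqrt{r/n}\}$. With probability at least $1-e^{-t}$, $\mathbb G_n$ satisfies RSC with*
$$(\alpha_1,\nu_1,\alpha_2,\nu_2)=(\kappa^2/4,\ \rho^2/2,\ \kappa^2/2,\ \kappa\rho).$$

*(b) Let $\ell$ be $C^2$ in $\theta$, with Hessian entries $\ell_{jk}$, and let $\Theta$ have sup-norm diameter at most $b$. Suppose that $\partial_{\theta_j}\ell$ depends on $\theta$ only through a set $S_j$ of at most $s_0$ coordinates. For all $\theta,\theta'\in\Theta$, suppose that*
$$\ell_{jk}(\theta,\cdot)\in\mathcal F(h),\qquad\ell_{jk}(\theta,\cdot)-\ell_{jk}(\theta',\cdot)\in b^{-1}\|(\theta-\theta')_{S_j}\|_\infty\,\mathcal F(h).$$
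*Suppose also that $\mathbb EQ(\Delta,U)\ge\alpha\|\Delta\|_2^2$ for all feasible $\theta_0+\Delta$. Let $r=\log(eds_0)+s_0\log n+t$. If $C_2s_0\,\omega_h(r)\le\alpha$, then with probability at least $1-e^{-t}$, RSC is global with $\alpha_1=\alpha/2$ and $\nu_1=0$.*

## 3 Applications to copula models

### 3.1 Gaussian copulas

Let $\theta$ collect the $d=q(q-1)/2$ correlations, and consider the least squares loss
$$\ell(\theta,u)=\tfrac12\sum_{k<l}\big\{\theta_{kl}-\Phi^{-1}(u_k)\Phi^{-1}(u_l)\big\}^2.$$
We have $\delta(x)(\Phi^{-1})'(x)\le\sqrt{\pi/2}$ and $|\Phi^{-1}(x)|\le\sqrt{2\log(1/\delta(x))}$. So Assumption 3 holds with $h(s)=2\sqrt{\pi\log(1/s)}$. RSC is global with $\alpha_1=1$ and $\nu_1=0$.

Corollary 1 then applies for all $n$ and $q$, with $\lambda\asymp\sqrt{\log(ed/k_0)/n}$. Poignard and Fermanian (2022) use $\lambda\asymp q^2\log n\sqrt{\log q}/n^{1/4}$. For the rescaled normal-score matrix, the order $\sqrt{\log q/n}$ is due to Zhao (2026, Corollary 2.8).

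### 3.2 Student copulas

Consider a Student copula with known degrees of freedom $\eta>0$. Let $\ell$ be minus the sum of its bivariate log-densities. Let $\Theta$ be a convex subset of $[-\bar\rho,\bar\rho]^d$ with $\bar\rho<1$, and take $R=\infty$.

**Proposition 4** *There is $K=K(\eta,\bar\rho)$ such that the following holds. Let $t\ge1$, $n\ge K(\log q+t)$, $\mu\le1/64$ and $\lambda\ge K\sqrt{\{\log(ed/k_0)+t\}/n}$. With probability at least $1-3e^{-t}$, every stationary point satisfies $\|\hat\theta-\theta_0\|_2\le256\lambda\sqrt{k_0}$.*

*Proof* Let $x,y$ be the Student quantiles of a pair of coordinates. Up to terms free of the correlation $\rho$, this pair contributes
$$l(\rho)=-\tfrac{\eta+1}2\log(1-\rho^2)+\tfrac{\eta+2}2\log N,\qquad N=\eta(1-\rho^2)+x^2-2\rho xy+y^2.$$
Uniformly in $|\rho|\le\bar\rho$, $N$ is of order $1+x^2+y^2$. Hence the first three $\rho$-derivatives of $l$ have $x$-derivatives $O(1/(1+|x|))$, and likewise in $y$. Also $\delta(u)\,dx/du=O(1+|x|)$. By (5), Assumption 3 and the regularity conditions of Proposition 3(b) hold with a constant envelope and $s_0=1$.

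For the curvature, let $\rho_0$ be the true correlation and set
$$V_\pm=\frac{(x\pm y)^2}{2(1\pm\rho_0)},\qquad s_\pm=\frac{1\pm\rho_0}{1\pm\rho},\qquad\beta_\pm(\rho)=\frac{s_\pm V_\pm}{\eta+s_+V_++s_-V_-}.$$
Then
$$l'(\rho)=\frac{1-(\eta+2)\beta_+(\rho)}{2(1+\rho)}-\frac{1-(\eta+2)\beta_-(\rho)}{2(1-\rho)}.$$
Both $\beta_\pm(\rho_0)$ have the law $\mathrm{Beta}(1/2,(\eta+1)/2)$, with mean $1/(\eta+2)$.

For $\rho>\rho_0$ we have $s_+<1<s_-$. Thus $\beta_-(\rho)\ge\beta_-(\rho_0)$ and, with $\beta=\beta_+(\rho_0)$,
$$\beta-\beta_+(\rho)\ge(1-s_+)\beta(1-\beta).$$
Since $\mathbb E\beta(1-\beta)=(\eta+1)/\{(\eta+2)(\eta+4)\}$, we get
$$\mathbb E\,l'(\rho)\ge\frac{(\eta+1)(\rho-\rho_0)}{2(1+\rho)^2(\eta+4)}\ge\frac{\rho-\rho_0}{32}.$$
The case $\rho<\rho_0$ follows by changing $y$ into $-y$. Proposition 3(b) gives $\alpha_1=1/64$, and Theorem 1(i) concludes. □

### 3.3 Mixtures of copulas

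Let $c_1,\dots,c_d$ be positive copula densities, and let the true density be $c_0=\sum_j\theta_{0,j}c_j$. Take $\ell(\theta,u)=-\log\sum_j\theta_jc_j(u)$ on the simplex, with $g=\|\cdot\|_1$ and $R=1$.

**Proposition 5** *Suppose that $c_j/c_0\in\mathcal F(h)$ for all $j$. Suppose also that $\|\sum_j\Delta_jc_j\|_{L^1}\ge\kappa\|\Delta\|_2$ for all feasible $\theta_0+\Delta$, where $\kappa\in(0,1]$. Let $t\ge1$, $r=\log(ed)+t$ and*
$$\lambda=\max(1,C_1,C_2)\{\omega_h(r)+\sqrt{r/n}\}.$$
*If $\mu\le\kappa^2/4$ and $\lambda\sqrt{k_0}\le\kappa^2/12$, then with probability at least $1-3e^{-t}$ every stationary point satisfies $\|\hat\theta-\theta_0\|_2\le16\lambda\sqrt{k_0}/\kappa^2$.*

*Proof* Put $x_j=c_j/c_0$. The score is $-x$ and $Px_j=1$, so $\langle\zeta,\Delta\rangle=0$ on the simplex. Moreover $Q(\Delta,u)=\langle\Delta,x\rangle^2/(1+\langle\Delta,x\rangle)$.

Proposition 3(a) applies with $b=1$ and $\rho\le\lambda\le\kappa^2/12$. The resulting constants satisfy (3) and $\lambda\sqrt{k_0}\le\alpha_2$. Apply Theorem 1(i) with $t+\log k_0$ in place of $t$. □

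The LASSO penalty is constant on the simplex. The bound therefore holds for the unpenalized pseudo-likelihood estimator, without any tuning. For directly observed data and bounded density ratios, see Dalalyan and Sebbar (2018).

## Appendix: Proofs

We use Bernstein's inequality in the following form. For i.i.d. centered variables $Y_i$ and $r\ge1$,
$$\Big\|\frac1n\sum_iY_i\Big\|_{L^r}\le C\Big(\|Y_1\|_{L^2}\sqrt{r/n}+\|Y_1\|_{L^\infty}\,r/n\Big).\tag{8}$$

We also use the concentration inequality of Talagrand (1991); see also Bobkov and Ledoux (1997). Let $Y$ have i.i.d. standard Laplace coordinates, and suppose $|F(y)-F(y')|\le\min(a\|y-y'\|_2,\,b\|y-y'\|_1)$. Then
$$\mathbb P(F(Y)>\mathbb EF(Y)+x)\le C\exp\{-c\min(x^2/a^2,x/b)\},\qquad x>0.$$
For $F\ge0$, integration gives
$$\|F(Y)\|_{L^r}\le\mathbb EF(Y)+C(a\sqrt r+br).\tag{9}$$

### A.1 Proof of Theorem 2

We repeatedly use $\tau h(\tau)\le\omega_1$.

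*Step 1: winsorization.* Let $w_k=\sum_lw_{kl}$. For $0<x<x'\le1/2$,
$$|L(u_k^{[x]})-L(u_k^{[x']})|=\int_x^{x'}\mathbf 1\{\delta(u_k)\le s\}\frac{ds}s,$$
and all coordinates of $u^{[x]}$ and $u^{[x']}$ have $\delta\ge x$. Applying (4) along finer and finer partitions of $[x,x']$ gives
$$|f(u^{[x]})-f(u^{[x']})|\le\sum_kw_k\int_x^{x'}\mathbf 1\{\delta(u_k)\le s\}\frac{h(s)}s\,ds.\tag{10}$$
This extends to $x=0$, since $u^{[x]}=u$ for small $x$.

Now $\mathbb P(\delta(U_k)\le s)=2s$, and at most $2(n+1)s\le4ns$ indices $i$ have $\delta(\hat U_{ik})\le s$. Hence, for every $x\le1/2$,
$$\mathbb E|f(U)-f(U^{[x]})|\le2\int_0^xh,\qquad\frac1n\sum_i|f(\hat U_i)-f(\hat U_i^{[x]})|\le4\int_0^xh.\tag{11}$$
If $\tau=1/2$, this proves the theorem with $D=4\omega_1$. From now on, $\tau=r/n<1/2$.

By (10), $|f(U^{[\tau]})-f(o)|\le\sum_kw_kG(\delta(U_k))$, where $G(y)=\int_{y\vee\tau}^{1/2}h(s)s^{-1}ds$. The Cauchy–Schwarz inequality gives $G\le\omega_2/\tau$. Hardy's inequality gives $\int_0^{1/2}G^2\le4\int_\tau^{1/2}h^2$. Thus
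$$\|f(U^{[\tau]})-f(o)\|_{L^\infty}\le\omega_2/\tau,\qquad\|f(U^{[\tau]})-f(o)\|_{L^2}\le\omega_2\sqrt{8/\tau}.\tag{12}$$
By (8) and (11), $\|P_n^\tau f-Pf\|_{L^r}\le C\omega_2+2\omega_1$.

*Step 2: reduction to a norm of the ranking errors.* For $e\in\mathbb R^n$, let $e^*$ be the non-increasing step function whose steps have length $1/n$ and heights $|e_i|$, extended by zero beyond $1$. Define
$$T_s(e)=\int_0^se^*=\max\Big\{\frac1n\sum_ia_i|e_i|:\ 0\le a_i\le1,\ \sum_ia_i\le ns\Big\}.$$
This is a permutation-invariant norm, and $T_{Zs}\le ZT_s$ for $Z\ge1$.

Let $m$ be the measure with $m([x,1/2])=h(x)$, and put
$$\Lambda(e)=\int_{[\tau,1/2]}T_s(e)\,m(ds)=\int_0^{1/2}e^*(x)\,h(x\vee\tau)\,dx.$$
Set $e_{ik}=L(U_{ik})-L(\hat U_{ik})$ and $S_l(s)=\{i:\delta(U_{il})\wedge\delta(\hat U_{il})\le s\}$. For $s\in[\tau,1/2]$ we have $|S_l(s)|\le Z_l\,ns$, where
$$Z_l=4+\sup_{\tau\le s\le1/2}\frac{\#\{i:\delta(U_{il})\le s\}}{ns}.$$
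Winsorization does not increase distances on the $L$ scale. So (4) gives
$$\frac1n\sum_i|f(\hat U_i^{[\tau]})-f(U_i^{[\tau]})|\le\sum_{k,l}w_{kl}\int_{[\tau,1/2]}\frac1n\sum_{i\in S_l(s)}|e_{ik}|\,m(ds)\le\sum_{k,l}w_{kl}Z_l\,\Lambda(e_{\cdot k}).$$
By (11), we may take $D=4\omega_1+\sum_{k,l}w_{kl}Z_l\Lambda(e_{\cdot k})$.

Let $F_n$ be the empirical cdf of the uniform variables $2\delta(U_{il})$. The process $F_n(x)/x$ is a martingale as $x$ decreases. Doob's inequality and (8) give
$$\|Z_l\|_{L^{2r}}\le4+4\|F_n(2\tau)/(2\tau)\|_{L^{2r}}\le C.$$
By the Minkowski and Cauchy–Schwarz inequalities, it remains to prove that $\|\Lambda(e_{\cdot k})\|_{L^{2r}}\le C\omega_h(r)$. This involves a single column, so the copula plays no further role.

*Step 3: the mean.* Let $V_{(i)}$ be the order statistics of the $k$th column, and let $v_i=i/(n+1)$. Up to a permutation, $e_{\cdot k}$ has entries $e_i=L(V_{(i)})-L(v_i)$.

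By Rényi's representation, $-\log V_{(i)}$ has the law of $\sum_{j=i}^n\mathcal E_j/j$, with i.i.d. standard exponential $\mathcal E_j$. Its mean is within $1/i$ of $-\log v_i$. Its variance is at most $2/i$, and its fourth central moment is at most $9(2/i)^2$. Thus $\|\log(V_{(i)}/v_i)\|_{L^4}\le C/\sqrt i$.

The symmetric bound holds for $1-V_{(i)}$, and $L'(x)\le1/x+1/(1-x)$. Therefore
$$\|e_i\|_{L^4}\le C\{n\delta(v_i)\}^{-1/2}.$$
Hölder's inequality gives
$$T_s(e)\le\frac1n\sum_{\delta(v_i)\le s}|e_i|+s^{3/4}\Big(\frac1n\sum_{\delta(v_i)>s}e_i^4\Big)^{1/4}.$$
Moreover,
$$\frac1n\sum_{\delta(v_i)\le s}\delta(v_i)^{-1/2}\le8\sqrt s,\qquad\frac1n\sum_{\delta(v_i)>s}\delta(v_i)^{-2}\le\frac8s.$$
Hence $\mathbb ET_s(e)\le C\sqrt{s/n}$. Since $\tau\ge1/n$, we obtain
$$\mathbb E\Lambda(e)\le\frac C{\sqrt n}\int_{[\tau,1/2]}\sqrt s\,m(ds)=C\Big(\sqrt{\tau/n}\,h(\tau)+\frac{\omega_3}2\Big)\le C(\omega_1+\omega_3).$$

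*Step 4: concentration.* The second expression of $\Lambda$ and $n\tau=r$ give, for every $x\in\mathbb R^n$,
$$\Lambda(x)\le\frac{\|x\|_2}{\sqrt n}\Big(\tau h(\tau)^2+\int_\tau^{1/2}h^2\Big)^{1/2}\le\frac{\omega_1+\omega_2}{\sqrt r}\|x\|_2,\qquad\Lambda(x)\le\frac{h(\tau)}n\|x\|_1\le\frac{\omega_1}r\|x\|_1.$$
The variables $Y_i=L(U_{ik})$ are i.i.d. standard Laplace, and sorting is a contraction for both $\|\cdot\|_1$ and $\|\cdot\|_2$. As a function of $Y$, $\Lambda(e)$ therefore satisfies the hypothesis of (9) with $a=(\omega_1+\omega_2)/\sqrt r$ and $b=\omega_1/r$. Thus
$$\|\Lambda(e)\|_{L^{2r}}\le\mathbb E\Lambda(e)+C(\omega_1+\omega_2)\le C\omega_h(r).\qquad\square$$

### A.2 Proof of Proposition 1

Let $\Delta=\hat\theta-\theta_0$, so that $\|\Delta\|_1\le2R$. Stationarity and $\langle\zeta,\Delta\rangle\ge0$ give
$$\langle\nabla\mathbb L(\hat\theta)-\nabla\mathbb L(\theta_0),\Delta\rangle\le-\langle\xi+z,\Delta\rangle\le\frac\lambda4\|\Delta\|_1+E\|\Delta\|_2-\langle z,\Delta\rangle.\tag{13}$$
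Suppose that RSC is not global and $\|\Delta\|_2>1$. Since $\|z\|_\infty\le\lambda$, (13) and (3) yield
$$\tfrac{11}{12}\alpha_2\|\Delta\|_2\le2R(\nu_2+5\lambda/4)\le\tfrac{11}{12}\alpha_2,$$
a contradiction. So the first line of RSC applies in all cases.

Using $\nu_1\|\Delta\|_1\le\lambda/4$, we get
$$\alpha_1\|\Delta\|_2^2\le\frac{3\lambda}2\|\Delta_{\mathcal A}\|_1+E\|\Delta\|_2+\sum_{j\notin\mathcal A}\Big(\frac\lambda2-p_\lambda'(|\Delta_j|)\Big)|\Delta_j|.$$
By (2), $\lambda/2-p'_\lambda(x)\le(\lambda-p'_\lambda(x))/2\le\mu x/2$. With $\|\Delta_{\mathcal A}\|_1\le\sqrt{k_0}\|\Delta\|_2$, this proves $\|\Delta\|_2\le M$.

Using instead $\lambda/2-p'_\lambda(x)\le-\lambda/2+\mu x$, we find
$$\frac\lambda2\|\Delta\|_1\le2\lambda\|\Delta_{\mathcal A}\|_1+E\|\Delta\|_2+(\mu-\alpha_1)\|\Delta\|_2^2,$$
which gives the $\ell_1$ bound.

For the last claim, the convexity of $p_\lambda(x)+\mu x^2/2$ gives
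$$-z_j\Delta_j\le|p_\lambda'(\theta_{0,j})||\Delta_j|+\mu\Delta_j^2,\qquad j\in\mathcal A.$$
For $j\notin\mathcal A$, (2) gives $-z_j\Delta_j\le-\lambda|\Delta_j|+\mu\Delta_j^2$. The first inequality of (13) then implies
$$(\alpha_1-\mu)\|\Delta\|_2^2\le\nu_1\|\Delta\|_1^2-\frac{3\lambda}4\|\Delta_{\mathcal A^c}\|_1+\big(\|p'_\lambda(\theta_{0,\mathcal A})\|_2+\|\xi_{\mathcal A}\|_2+E\big)\|\Delta\|_2.$$
Finally, $\nu_1\|\Delta\|_1^2\le\nu_1k_0\|\Delta\|_2^2+4R\nu_1\|\Delta_{\mathcal A^c}\|_1$ and $4R\nu_1\le\lambda/2$. □

### A.3 Proof of Theorem 1

Let $f_j=\partial_{\theta_j}\ell(\theta_0,\cdot)$, and let $D_j$ be the variable of Theorem 2 for its weights. In case (iii), use the common weights. Put $\bar\xi_j=D_j+|P_n^\tau f_j-Pf_j|$, so that $\|\bar\xi_j\|_{L^r}\le C_0\omega_h(r)$.

We apply Proposition 1 with $\mathbb L=\mathbb G_n$ for (i) and (ii), and with $\mathbb L(\theta)=P_n^\tau\ell(\theta,\cdot)$ for (iii). In both cases $|\xi_j|\le\bar\xi_j$, whatever the stationary point.

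Let $b=e^3C_0\omega_h(r)$. Since $r\ge2$,
$$\mathbb E\sum_j(\bar\xi_j-b)_+^2\le b^{2-r}\sum_j\mathbb E\bar\xi_j^{\,r}\le b^2de^{-3r}.$$
Note that $de^t\le k_0e^r$. By Markov's inequality, with probability at least $1-e^{-t}$ and for all $\lambda\ge4b$,
$$E\le be^{-r}\sqrt{k_0}\le\lambda\sqrt{k_0}/12.\tag{14}$$
On this event, Proposition 1 applies and $M\le4\lambda\sqrt{k_0}/(2\alpha_1-\mu)$. The $\ell_1$ bound follows from $5(2\alpha_1-\mu)+8(\mu-\alpha_1)_+\le10\alpha_1$. This proves (i) and (iii).

For (ii), $\xi_j=\hat P_nf_j-Pf_j$. By Theorem 2 at order $1+t\ge2$ and Minkowski's inequality, the $L^{1+t}$ norm of $\|\xi_{\mathcal A}\|_2$ is at most $C_0\sqrt{k_0}\,\omega_h(1+t)$. Hence
$$\|\xi_{\mathcal A}\|_2\le eC_0\sqrt{k_0}\,\omega_h(1+t)$$
with probability at least $1-e^{-t}$. By (6) and (14),
$$E\le Cre^{-r}\sqrt{k_0}\,\omega_h(1+t)\le C\sqrt{k_0}\,\omega_h(1+t).$$
The last part of Proposition 1 concludes. □

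### A.4 Proof of Theorem 3

Extend $h$ by zero beyond $1/2$, and set $\gamma_h(u)=\int_u^{2u}h(s)s^{-1}ds$. This function is non-increasing and vanishes for $u\ge1/2$. It satisfies
$$h(2u)\log2\le\gamma_h(u)\le h(u),\qquad u|\gamma_h'(u)|\le h(u)\ \text{ a.e.}\tag{15}$$

*Part (i).* Let $\Gamma=\gamma_h$ on $(0,1/2]$, extended by $\Gamma(1-u)=-\Gamma(u)$. By (5) and (15), $f(u,v)=\Gamma(u)(v-1/2)$ belongs to $\mathcal F(h)$, with $w_{11}=w_{21}=1/2$. Take $q=2d$ and $y_j(u)=f(u_{2j-1},u_{2j})$.

Put $W=\omega_1+\omega_2$. Let $\chi=1$ on $(0,\tau]$, $\chi=\tau h/W$ on $(\tau,1/2]$, and $\chi=0$ beyond $1/2$. Then
$$0\le\chi\le1,\qquad\int\chi^2\le2\tau,\qquad\int h\chi=\omega_1+\frac{\omega_2^2}W\ge\frac{3W}4.$$
Let $\varphi(u)=\chi(2u)$ on $(0,1/2]$, extended by $\varphi(1-u)=-\varphi(u)$. For $\varepsilon\in(0,1)$, the function
$$1+\varepsilon\varphi(u)\,\mathrm{sign}(v-1/2)$$
is a copula density. Its Kullback divergence from independence is at most its $\chi^2$ divergence, which is at most $2\varepsilon^2\tau$. The mean of $f$ is zero under independence. Under this copula, it is
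$$\beta=\frac\varepsilon2\int_0^{1/4}\gamma_h(u)\chi(2u)\,du\ge\frac{\varepsilon W}8.$$

By Massart (2007, Lemma 4.10), there are $N$ subsets of $\{1,\dots,d\}$ of size $k_0$, with pairwise symmetric differences larger than $k_0/2$, such that $\log N\ge0.233\,k_0\log(d/k_0)$.

For each subset, let the $d$ pairs of coordinates be independent. Give the pairs in the subset the density above, and the others the independence copula. Add the fully independent case as a base point. The corresponding vectors $\theta_0$ are $k_0$-sparse and at least $\beta\sqrt{k_0/2}$ apart.

The divergence of each $n$-sample law from the base point is at most $2\varepsilon^2k_0r\le a\log N$, where $a=18\varepsilon^2$. If $a<1/8$, Theorem 2.5 of Tsybakov (2009) shows that any estimator errs by at least half the separation, under one of these laws, with probability at least
$$\frac{\sqrt N}{1+\sqrt N}\Big(1-2a-\sqrt{2a/\log N}\Big).$$
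Since $N\ge2$, this exceeds $1/2$ for a small universal $\varepsilon$.

*Part (ii).* If $\omega_3\le256\,\omega_1$, the claim follows from (i). Assume that $\omega_3>256\,\omega_1$, so that $\tau=r/n<1/2$.

Put $\tau'=\max(\tau,4096/n)$. The part of $\omega_3$ coming from $[\tau,\tau']$ is at most $128h(\tau)/n\le128\,\omega_1$. Hence $\tau'<1/2$, and the envelope $\tilde h=h(\cdot\vee\tau')\le h$ satisfies
$$J(\tilde h)\ge\sqrt n\,\omega_3/2.\tag{16}$$

Take $q=2$ and $U=(V,\,2V\bmod1)$, with $V$ uniform. Define
$$f(u,v)=\tfrac17\gamma_{\tilde h}(u)\min(|v/u-2|,1).$$
By (5) and (15), $f\in\mathcal F(\tilde h)\subset\mathcal F(h)$, with $w_{11}=4/7$ and $w_{21}=3/7$. Also $f\ge0$ and $f(U)=0$ almost surely. Let $T=\hat P_nf$, so that $\mathbb ET=\mathbb Ef(\hat U_1)$.

Condition on $V_1=u\in[256/n,1/8]$. Let $N_1$ and $N_2$ count the other $V_i$ in $(0,u)$ and $(1/2,1/2+u)$. The two ranks of the first observation are $1+N_1$ and $1+N_1+N_2$.

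The variable $N_2-N_1$ is symmetric, with variance $\sigma^2=2(n-1)u\ge1$ and fourth moment at most $4\sigma^4$. The Paley–Zygmund and Chebyshev inequalities give, respectively,
$$\mathbb P\big(N_2-N_1\le-\sqrt{(n-1)u}\big)\ge\frac1{32},\qquad\mathbb P\big(1+N_1>2(n+1)u\big)\le\frac4{nu}\le\frac1{64}.$$
So, with conditional probability at least $1/64$,
$$\hat U_{11}\le2u,\qquad\Big|\frac{\hat U_{12}}{\hat U_{11}}-2\Big|=\frac{|N_2-N_1-1|}{1+N_1}\ge\frac1{4\sqrt{nu}}.$$
On this event, $f(\hat U_1)\ge c\,\tilde h(4u)/\sqrt{nu}$. Integrating in $u$,
$$\mathbb ET\ge\frac c{\sqrt n}\int_{1024/n}^{1/2}\frac{\tilde h(s)}{\sqrt s}\,ds\ge\frac{cJ(\tilde h)}{2\sqrt n},$$
because $\tilde h$ is constant on $(0,4096/n]$.

Theorem 2 and (7) give $\|T\|_{L^2}\le CJ(\tilde h)/\sqrt n$. The Paley–Zygmund inequality and (16) then yield $\mathbb P(T\ge c\,\omega_3)\ge c$.

Finally, take $y_j=f-\omega_3$ for $j\le k_0$ and $y_j=0$ otherwise. Fix $j\le k_0$, so that $\theta_{0,j}=-\omega_3$.

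- If $\hat\theta_j\ge0$, then $\hat\theta_j-\theta_{0,j}\ge\omega_3$.
- If $\hat\theta_j<0$, moving this coordinate towards zero is feasible. Stationarity gives $\hat\theta_j-\theta_{0,j}-T+z_j\ge0$ with $z_j\le0$, so $\hat\theta_j-\theta_{0,j}\ge T$.

Thus $\|\hat\theta-\theta_0\|_2\ge\sqrt{k_0}\min(T,\omega_3)$, which is at least $c\sqrt{k_0}\,\omega_3$ with probability at least $c$. Use this model if $\omega_3\ge\omega_2$, and the model of part (i) otherwise. □

### A.5 Proof of Proposition 3

*Part (a).* Write $f_v=|\langle v,x\rangle|$ and $S=\sup_{\|v\|_1\le1}|\hat P_nf_v-Pf_v|$. Let $D_j$ be the variable of Theorem 2 for $x_j$. By that theorem and (11),
$$S\le\max_jD_j+2\omega_1+\sup_{\|v\|_1\le1}|P_n^\tau f_v-\mathbb EP_n^\tau f_v|.$$
Let $\epsilon_i$ be independent random signs. By symmetrization and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12), the $L^r$ norm of the last term is at most
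$$4\,\Big\|\max_j\Big|\frac1n\sum_i\epsilon_ix_j(U_i^{[\tau]})\Big|\Big\|_{L^r}.$$
By (11), $|x_j(o)|\le b+2\int_0^{1/2}h$. Also $\sqrt\tau\int_0^{1/2}h\le\omega_1+\omega_2$. With (8) and (12), each of the $d$ averages thus has $L^r$ norm at most $C\{\omega_h(r)+b\sqrt{r/n}\}$.

A maximum over $j$ costs a factor $d^{1/r}\le e$. By Markov's inequality, $S\le\rho$ with probability at least $1-e^{-t}$.

The function $\Psi(s)=s^2/(1+s)$ is convex and increasing on $[0,\infty)$. On the event $S\le\rho$, Jensen's inequality gives
$$\hat P_nQ(\Delta,\cdot)\ge\Psi(A),\qquad A=(\kappa\|\Delta\|_2-\rho\|\Delta\|_1)_+.$$
If $\|\Delta\|_2\le1$, then $A\le1$ and
$$\Psi(A)\ge A^2/2\ge\kappa^2\|\Delta\|_2^2/4-\rho^2\|\Delta\|_1^2/2.$$
If $B=\|\Delta\|_2>1$, convexity gives
$$\Psi(A)\ge B\,\Psi(A/B)\ge\frac B2\Big(\kappa-\frac{\rho\|\Delta\|_1}B\Big)_+^2\ge\frac{\kappa^2}2B-\kappa\rho\|\Delta\|_1.$$

*Part (b).* Let $H_{jk}(\theta)=(\hat P_n-P)\ell_{jk}(\theta,\cdot)$, which vanishes for $k\notin S_j$. Cover the projection of $\Theta$ on $S_j$ by at most $n^{s_0}$ cubes of side $b/n$. Choose one point of $\Theta$ above each cube that meets this projection.

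By Theorem 2 and a union bound, with probability at least $1-e^{-t}$, we have $|H_{jk}|\le eC_0\omega_h(r)$ at all these points, for all $j$ and all $k\in S_j$.

By (11) with $x=1/2$, every $f\in\mathcal F(h)$ satisfies
$$|\hat P_nf-Pf|\le6\int_0^{1/2}h\le6n\,\omega_1.$$
So $H_{jk}$ varies by at most $6\omega_1$ on each cube.

On this event, for every $\theta\in\Theta$, the symmetric matrix $H(\theta)$ has at most $s_0$ non-zero entries per row, each of size at most $C\omega_h(r)$. Its operator norm is at most $Cs_0\omega_h(r)$, which is at most $\alpha/2$ when $C_2$ is large enough. The claim follows from
$$\hat P_nQ(\Delta,\cdot)=\mathbb EQ(\Delta,U)+\int_0^1\Delta'H(\theta_0+s\Delta)\Delta\,ds.\qquad\square$$
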